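\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\z}{\zeta}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Mo}{\mathfrak{M}}
\newcommand{\Sh}{\mathfrak{V}}
\newcommand{\BB}{\mathfrak{B}}
\newcommand{\norm}[1]{\Vert{#1}\Vert}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
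\newtheorem{assumption}[thrm]{Assumption}
\newtheorem{rmrk}[thrm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The exact jump condition for connected Kirchhoff plates]{Uniform Exponential Stabilisation of Piecewise Homogeneous Kirchhoff Plates with Nested, Positively Curved Junctions: The Exact Jump Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93D15, 74K20, 35B35, 74J15}
\keywords{Kirchhoff plate, transmission problem, exponential stabilisation, nonlinear boundary feedback, Stoneley wave, frequency domain method.}

\begin{abstract}
We study a Kirchhoff plate without rotational inertia which consists of finitely many homogeneous isotropic pieces, rigidly joined along nested smooth curves of positive curvature. It is damped along its whole outer edge by a monotone, sector bounded force and moment feedback. We prove that the energy decays uniformly exponentially if and only if the densities, rigidities and Poisson ratios satisfy two explicit inequalities at each junction. All limit cases are decided. If an inequality fails, there is not even a polynomial decay rate for strong solutions. For such plates, the monotonicity condition which Chen, Delfour, Krall and Payre used for chains of beams turns out to be neither necessary nor sufficient.
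\end{abstract}

\maketitle

\section{Introduction}

Flexible structures are usually assembled from parts of different material or thickness, whereas dampers can often be mounted only at the boundary. Vibrations of an inner part must then cross several junctions before they lose any energy, and one would like to know which junctions let them through.

For a chain of homogeneous Euler-Bernoulli beams with a damper at one end, Chen, Delfour, Krall and Payre \cite{CDKP} proved uniform exponential energy decay under the condition
\begin{equation}\tag{\textbf{M}}\label{M}
 \rho_-\le\rho_+,\qquad D_-\ge D_+\qquad\text{at every junction}.
\end{equation}
Here $\rho$ is the mass density, $D$ is the flexural rigidity, and $+$ marks the side which faces the damper. Augner \cite{Augner} treated piecewise Lipschitz coefficients by the frequency domain method, again with a monotonicity condition on the jumps. A spectral approach to chains of homogeneous beams is given in \cite{MR}. In \cite{CDKP} and \cite{Augner}, monotonicity serves to give a sign to the junction terms of a multiplier identity.

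In this article we consider the corresponding problem for the Kirchhoff plate equation
\begin{equation}\tag{KP}\label{KP}
 \rho_j\,\omega_{tt}+D_j\Delta^2\omega=0\quad\text{in }(0,\infty)\times\Omega_j,\qquad j=1,\dots,m .
\end{equation}
The piece $\Omega_{j+1}$ surrounds $\Omega_j$. Displacement, slope, bending moment and effective shear force are continuous across the junctions, and the last two of these involve the Poisson ratios $\nu_j$. Boundary stabilisation of a single plate is classical \cite{Lagnese,LT}. The closest earlier results on transmission problems fall into three groups.
\begin{enumerate}
\item \emph{Multiplier methods.} Following the treatment of waves in \cite[Chapter VI]{Lions}, Liu and Williams \cite{LW} proved exact controllability of a plate with a star-shaped inclusion under a sign condition on the jump. Ervedoza, Imba, Mercado and Osses \cite{EIMO} recently obtained observability for $\omega_{tt}+\Delta(a\Delta\omega)=0$ with rough $a$, under a weak multiplier condition which again prescribes the sign of the jumps.
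\item \emph{Microlocal methods.} For the wave equation with nested strictly convex junctions, the order of the wave speeds decides the matter. One order gives exponential decay \cite{CV}, and the other gives whispering gallery modes \cite{PV}. Ammari and Vodev \cite{AV} proved a stabilisation result of this kind for plates. See \cite{Hassine} for weaker decay under force and moment feedback.
\item \emph{Straight junctions.} It is known in acoustics that the junction of two semi-infinite plates may guide a flexural Stoneley wave \cite{ZS,NR}, a relative of Konenkov's edge wave \cite{Konenkov}.
\end{enumerate}
The plate models of \cite{LW,EIMO,AV} have one material parameter per piece, and the conditions obtained there are sufficient ones. An isotropic plate has three parameters. Which jumps of these are compatible with exponential stability? Is it \eqref{M} that matters, or the order of the speeds? We answer this for all values of the parameters in the following setting.

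\begin{assumption}[Geometry and materials]\label{ass:G}
$\Gamma_1,\dots,\Gamma_m$ are disjoint simple closed $C^\infty$ curves in $\R^2$, and $\Gamma_j$ lies inside $\Gamma_{j+1}$. The junctions $\Gamma_1,\dots,\Gamma_{m-1}$ have everywhere positive curvature. We write $\Omega$ for the interior of $\Gamma_m$, $\Omega_1$ for the interior of $\Gamma_1$, and $\Omega_j$ for the region between $\Gamma_{j-1}$ and $\Gamma_j$. The functions $\rho>0$, $D>0$ and $\nu\in(-1,1)$ are constant on each $\Omega_j$.
\end{assumption}

The outer edge $\Gamma_m$ need not be convex. At a junction, let $-$ denote the inner side and $+$ the outer side. The condition which replaces \eqref{M} is
\begin{equation}\tag{\textbf{S}}\label{S}
\begin{gathered}
 \frac{\rho_-}{D_-}\le\frac{\rho_+}{D_+}\qquad\text{and, with }\ \tau=\Big(1-\frac{\rho_-D_+}{\rho_+D_-}\Big)^{1/2},\\
 \big(D_-(\tau+\nu_-)-D_+\nu_+\big)^2\le 2\tau D_-\big((1+\tau)D_-+\sqrt{1+\tau}\,D_+\big).
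\end{gathered}
\end{equation}
Under Assumption \ref{ass:G}, and for monotone, sector bounded force and moment feedback on all of $\Gamma_m$, we prove that \emph{the energy decays uniformly exponentially if and only if \eqref{S} holds at every junction}. The first inequality excludes total internal reflection, and the second excludes Stoneley waves. To our knowledge, no necessary and sufficient condition was known for this problem. Our geometry is more special than that of \cite{LW,EIMO}, so those results are not contained in ours.

As in \cite{Augner}, we apply a multiplier on each piece and pass from one piece to the next. However, we apply it only to the propagating part of the solution. The evanescent part is eliminated at each junction, which is possible for every pair of materials. The junction terms then have no sign, and we estimate them separately for each tangential frequency. Near grazing incidence this is done on the Airy scale, using the curvature. It is this step which decides the cases of equality in \eqref{S}.

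Section \ref{sec:wp} introduces the feedback and the semigroup. Section \ref{sec:stab} contains the two main results, Theorem \ref{thm:stable} on sufficiency and Theorem \ref{thm:unstable} on necessity. It ends with the application to plates of stepped thickness and the comparison with \eqref{M}. Some open points are listed in Section \ref{sec:concl}.

\section{Well-posedness}\label{sec:wp}

Assumption \ref{ass:G} is in force throughout. Near a curve $\Gamma=\Gamma_j$ we use the arc length $s\in\R/\ell\Z$ and the signed distance $r\in(-r_0,r_0)$, positive outside. With $\kappa(s)$ the curvature and $D_s=-\ii\partial_s$,
\begin{equation}\label{eq:Lap}
 \Delta=\partial_r^2+\frac{\kappa}{1+r\kappa}\partial_r-\Big(\frac1{1+r\kappa}D_s\Big)^2 .
\end{equation}
Let $\mathbf n$ and $\mathbf t$ be the outer unit normal and the unit tangent. The bending form, the bending moment and the effective shear force are
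\begin{gather*}
 a(y,\phi)=\int_\Omega D\big((1-\nu)\nabla^2y:\nabla^2\bar\phi+\nu\,\Delta y\,\Delta\bar\phi\big),\\
 \Mo y=D\big(\Delta y-(1-\nu)\nabla^2y(\mathbf t,\mathbf t)\big),\qquad
 \Sh y=D\big(\partial_r\Delta y+(1-\nu)\partial_s[\nabla^2y(\mathbf n,\mathbf t)]\big).
\end{gather*}
The seminorm $|y|_a=a(y,y)^{1/2}$ is equivalent to $\norm{\nabla^2y}_{L^2}$. We write $(y,\phi)=\int_\Omega\rho y\bar\phi$ and $\norm y=(y,y)^{1/2}$. The junction conditions are
\begin{equation}\label{eq:junction}
 y,\ \partial_ry,\ \Mo y,\ \Sh y\quad\text{are continuous across }\Gamma_1,\dots,\Gamma_{m-1}.
\end{equation}
If $y$ is piecewise $H^4$ and satisfies \eqref{eq:junction}, Green's formula \cite{Lagnese} reads
\begin{equation}\label{eq:Green}
 a(y,\phi)=\sum_j\int_{\Omega_j}D\,\Delta^2y\,\bar\phi+\int_{\Gamma_m}\big(\Mo y\,\partial_r\bar\phi-\Sh y\,\bar\phi\big),\qquad\phi\in H^2(\Omega).
\end{equation}
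Put $\tr\phi=(\phi,\partial_r\phi)|_{\Gamma_m}$. We close the system \eqref{KP}, \eqref{eq:junction} by the feedback
\[
 (\Sh\omega,-\Mo\omega)=K(\tr\omega_t)\quad\text{on }\Gamma_m .
\]

\begin{assumption}[Feedback]\label{ass:K}
The map $K:\R^2\to\R^2$ is continuous and monotone. There is $k_0>0$ with $K(\xi)\cdot\xi\ge k_0|\xi|^2$ and $|K(\xi)|\le|\xi|/k_0$ for all $\xi$.
\end{assumption}

This covers every matrix with positive definite symmetric part. The state space is the real Hilbert space
\[
 \mathcal X=\big(H^2(\Omega)/\{\text{affine functions}\}\big)\times L^2(\Omega),\qquad\norm{(\omega,v)}_{\mathcal X}^2=|\omega|_a^2+\norm v^2 .
\]
We say that $(\omega,v)\in\dom\A$ and $\A(\omega,v)=(v,g)$ if $v\in H^2(\Omega)$, $g\in L^2(\Omega)$ and
\[
 (g,\phi)+a(\omega,\phi)+\int_{\Gamma_m}K(\tr v)\cdot\tr\phi=0\qquad\text{for all real }\phi\in H^2(\Omega).
\]

\begin{prpstn}[Well-posedness]
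Under Assumption \ref{ass:K}, $\A$ generates a semigroup of (nonlinear) contractions on $\mathcal X$. For data in $\dom\A$, the trajectory $x=(\omega,v)$ is a Lipschitz continuous strong solution, and its energy $H=\frac12\norm x_{\mathcal X}^2$ satisfies
\begin{equation}\label{eq:diss}
 H'(t)\le-k_0\norm{\tr v(t)}_{L^2(\Gamma_m)}^2\quad\text{for a.e.\ }t.
\end{equation}
\end{prpstn}

\begin{proof}
Monotonicity of $K$ makes $\A$ dissipative. The equation $(I-\A)(\omega,v)=(f,g)$ means that $\omega=v+f$ and
\[
 (v,\phi)+a(v,\phi)+\int_{\Gamma_m}K(\tr v)\cdot\tr\phi=(g,\phi)-a(f,\phi).
\]
The left side is a continuous, strongly monotone operator on $H^2(\Omega)$, so the Minty-Browder theorem gives a solution. The domain is dense, since it contains all pairs with $v\in C_c^\infty(\Omega)$ and $\omega$ in the domain of the self-adjoint operator of the form $a$ on $H^2(\Omega)$. Now \cite[Th\'eor\`eme 3.1]{Brezis} applies, and $\phi=v$ gives \eqref{eq:diss}.
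\end{proof}

In the frequency domain all functions are complex valued. We use an auxiliary undamped plate with a sliding edge. Let $P$ be the self-adjoint operator of the form $a$ on
\[
 H^2_{\rm sl}=\{\phi\in H^2(\Omega):\partial_r\phi=0\text{ on }\Gamma_m\},
\]
with respect to $(\cdot,\cdot)$. By elliptic regularity for coercive transmission problems (see e.g.\ \cite{Schechter}), $\dom P$ consists of the piecewise $H^4$ functions which satisfy \eqref{eq:junction} and $\partial_ry=\Sh y=0$ on $\Gamma_m$. The graph norm is equivalent to the piecewise $H^4$ norm. On each piece,
\[
 Py=n^{-2}\Delta^2y,\qquad n:=\sqrt{\rho/D}.
\]
For $0<h\le1$ put $\norm y_k^2=\sum_j\sum_{|\gamma|\le k}\norm{(h\partial)^\gamma y}^2_{L^2(\Omega_j)}$. Interpolation and the trace theorem give, uniformly in $h$,
\begin{equation}\label{eq:reg}
 \norm y_4\le C\big(\norm{h^4Py}+\norm y\big)\quad(y\in\dom P),\qquad
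 \norm\phi^2_{L^2(\partial\Omega_j)}\le Ch^{-1}\norm\phi\,\norm\phi_1 .
\end{equation}

\section{Stability properties}\label{sec:stab}

\begin{thrm}[Uniform exponential stability]\label{thm:stable}
Let Assumptions \ref{ass:G} and \ref{ass:K} hold, and let \eqref{S} hold at every junction. Then there are $C,c>0$ such that, for all initial data in $\mathcal X$,
\[
 H(t)\le C\ee^{-ct}H(0),\qquad t\ge0 .
\]
\end{thrm}

\begin{thrm}[Trapping at a junction]\label{thm:unstable}
Let Assumptions \ref{ass:G} and \ref{ass:K} hold, and let \eqref{S} fail at some junction. For every $k\in\N$ there are $\lambda_i\to\infty$ and initial data $x_i\in\dom\A$ of energy $1$, with $\norm{\A x_i}_{\mathcal X}\le2\lambda_i$, whose trajectories satisfy
\[
 H(t)\ge\tfrac12\qquad\text{for }0\le t\le\lambda_i^k .
\]
In particular, the energy does not decay uniformly, and no estimate $H(t)\le Ct^{-\delta}(\norm{x(0)}_{\mathcal X}^2+\norm{\A x(0)}_{\mathcal X}^2)$ with $\delta>0$ holds.
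\end{thrm}

\subsection{A straight junction}

Fix two materials. For $\eta\in\R$ put
\[
 \alpha_\pm^2=\eta^2-n_\pm,\qquad\beta_\pm=(\eta^2+n_\pm)^{1/2},
\]
with $\alpha_\pm\ge0$ whenever $\alpha_\pm^2\ge0$. A wave $\ee^{\ii(t+\eta s)}Y(\z)$ along the straight junction $\z=0$ satisfies
\begin{equation}\label{eq:flat}
 (\partial_\z^2-\alpha_\pm^2)(\partial_\z^2-\beta_\pm^2)Y=0\qquad\text{for }\pm\z>0 .
\end{equation}
In terms of $Y_l^\pm=Y^{(l)}(0\pm)$, the junction conditions say that
\begin{equation}\label{eq:T}
 Y_0,\quad Y_1,\quad \mathsf m=D(Y_2-\nu\eta^2Y_0),\quad \mathsf v=D(Y_3-(2-\nu)\eta^2Y_1)\quad\text{agree on both sides}.
\end{equation}
On either side we introduce the coordinates
\begin{equation}\label{eq:UW}
 U=Y_2-\beta^2Y_0,\quad U'=Y_3-\beta^2Y_1,\quad W=Y_2-\alpha^2Y_0,\quad W'=Y_3-\alpha^2Y_1 .
\end{equation}
They are the Cauchy data of $Y''-\beta^2Y$, which is annihilated by $\partial_\z^2-\alpha^2$, and of $Y''-\alpha^2Y$, which is annihilated by $\partial_\z^2-\beta^2$. The second function decays on both sides if and only if
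\begin{equation}\label{eq:W}
 W_\pm'\pm\beta_\pm W_\pm=0 .
\end{equation}

\begin{lmm}[Transfer matrix]\label{lem:S}
For any two materials and any $\eta\in\R$, the equations \eqref{eq:T}, \eqref{eq:W} have exactly one solution $(Y^+,Y^-)\in\C^8$ with prescribed $(U_+,U_+')$. The matrix $S(\eta)$ defined by $(U_-,U_-')^\top=S(\eta)(U_+,U_+')^\top$ is real and smooth in $\eta^2$, and $\det S(\eta)>0$.
\end{lmm}

\begin{proof}
There are eight linear equations, so it suffices to prove uniqueness. Put $I=Dn$ and $\mu=D(1-\nu)\in(0,2D)$. On either side,
\[
 DW=\mathsf m+(I-\mu\eta^2)Y_0,\qquad DW'=\mathsf v+(I+\mu\eta^2)Y_1 .
\]
Let $U_+=U_+'=0$. Then $W_+=2n_+Y_0$ and $W_+'=2n_+Y_1$, so $Y_1=-\beta_+Y_0$. It follows that
\[
 D_-W_-=\big(I_++I_-+(\mu_+-\mu_-)\eta^2\big)Y_0,\qquad
 D_-W_-'=-\beta_+\big(I_++I_--(\mu_+-\mu_-)\eta^2\big)Y_0 .
\]
After division by $\beta_++\beta_-$, the condition $W_-'=\beta_-W_-$ becomes
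\[
 \Big(I_++I_--\frac{\eta^2}{(\beta_++\beta_-)^2}(n_+-n_-)(\mu_+-\mu_-)\Big)Y_0=0 .
\]
The fraction is at most $\frac14$, and $(n_+-n_-)(\mu_+-\mu_-)\le n_+\mu_++n_-\mu_-\le2(I_++I_-)$. Hence $Y_0=0$, and then $Y^\pm=0$.

For two sets of Cauchy data, direct computation gives on either side
\[
 \mathsf v\tilde Y_0-\mathsf m\tilde Y_1-\tilde{\mathsf v}Y_0+\tilde{\mathsf m}Y_1
 =\frac D{2n}\big((W'\tilde W-W\tilde W')-(U'\tilde U-U\tilde U')\big).
\]
The left side is continuous by \eqref{eq:T}, and the $W$-terms cancel by \eqref{eq:W}. Thus $\det S=D_+n_-/(D_-n_+)$.
\end{proof}

For $\eta^2>\max n_\pm$ define
\[
 \E(\eta)=(-\alpha_-,1)\,S(\eta)\binom1{-\alpha_+}.
\]
By Lemma \ref{lem:S}, $\E(\eta)=0$ if and only if \eqref{eq:flat}, \eqref{eq:T} has a non-zero solution which decays at both ends, that is, a \emph{Stoneley wave}. We write $\E(\eta,z)$ for the function obtained with $zn_\pm$ in place of $n_\pm$. Rescaling $\z$ shows that $\E(c\eta,c^2z)=c\,\E(\eta,z)$ for $c>0$. It also transforms the problem with data $(\eta,n_\pm)$ into the \emph{rescaled problem} with data $(1,zn_\pm)$, where $z=\eta^{-2}$. The rescaled problem makes sense for $z=0$ as well.

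From now on, $R=(2\max_jn_j)^{1/2}$. The next proof uses the impedance matrix argument familiar from elasticity \cite{BLGM}; for plates, compare \cite{NR}.

\begin{lmm}[Stoneley waves]\label{lem:Stoneley}
Let $n_-\le n_+$.
\begin{enumerate}
\item If \eqref{S} holds, the rescaled problem has no non-zero decaying solution for $0\le z<1/n_+$, and
\[
 |\E(\eta)|\ge c\,\alpha_+\qquad\text{for }n_+<\eta^2\le R^2
\]
with some $c>0$. If in addition $n_-=n_+$, then $S_{21}=0$ at $\eta^2=n_+$.
\item If \eqref{S} fails, there is $\eta_0>\sqrt{n_+}$ such that $\E=0$, $\partial_z\E\ne0$ and $\partial_\eta\E\neq0$ at $(\eta_0,1)$.
\end{enumerate}
\end{lmm}

\begin{proof}
The problem with data $(\eta,zn_\pm)$ is the Euler-Lagrange equation of the form
\[
 J_{\eta,z}(Y)=\int_\R D\big(|Y''|^2+\eta^4|Y|^2-2\nu\eta^2\Re(Y''\bar Y)+2(1-\nu)\eta^2|Y'|^2\big)-z^2\rho|Y|^2\dd\z .
\]
Take $\eta=1$ and $0\le z<1/n_+$. Put $p_\pm=\alpha_\pm\beta_\pm=(1-z^2n_\pm^2)^{1/2}$ and $\sigma_\pm=\alpha_\pm+\beta_\pm=(2+2p_\pm)^{1/2}$. The decaying solutions on the half-lines are those of $Y''\pm\sigma_\pm Y'+p_\pm Y=0$. If they have common data $q=(Y_0,Y_1)^\top$, the jump of $(\mathsf v,-\mathsf m)^\top$ is $Z(z)q$, where
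\[
 Z(z)=D_+\begin{pmatrix}\sigma_+p_+&p_++\nu_+\\p_++\nu_+&\sigma_+\end{pmatrix}
 +D_-\begin{pmatrix}\sigma_-p_-&-p_--\nu_-\\-p_--\nu_-&\sigma_-\end{pmatrix}.
\]
So a Stoneley wave exists if and only if $Z(z)$ is singular.

On functions with $q=0$ the form $J_{1,z}$ equals $\int D(|Y''|^2+2|Y'|^2+p^2|Y|^2)$, which is coercive. Integration by parts therefore shows that $q^*Z(z)q$ is the minimum of $J_{1,z}$ over all $Y\in H^2(\R)$ with data $q$. Consequently $Z(0)$ is positive definite and $Z$ is strictly decreasing. It extends continuously to $z=1/n_+$, where $p_+=0$, $p_-=\tau$, $Z_{22}>0$ and
\[
 \det Z=2\tau D_-\big((1+\tau)D_-+\sqrt{1+\tau}\,D_+\big)-\big(D_-(\tau+\nu_-)-D_+\nu_+\big)^2 .
\]
Hence $Z$ is positive definite on $[0,1/n_+)$ if \eqref{S} holds, and singular somewhere in $(0,1/n_+)$ otherwise.

(1) It remains to bound $\E$ from below as $\alpha_+\to0$. Suppose that $n_-<n_+$. Then $\E=e_1-\alpha_+e_2$, where the row $(e_1,e_2)=(-\alpha_-,1)S$ is smooth and non-zero near $\eta^2=n_+$. Either $e_1\ne0$ at that point, or $e_1=O(\alpha_+^2)$ and $e_2\ne0$. The bound follows in both cases.

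Suppose that $n_-=n_+$. Then \eqref{S} means $D_-\nu_-=D_+\nu_+$, so $Y\equiv1$ satisfies \eqref{eq:flat}, \eqref{eq:T} and \eqref{eq:W} at $\eta^2=n_+$. At this point, therefore, $S_{11}=1$, $S_{21}=0$ and $S_{22}=\det S$. This gives $\E=-(1+\det S)\alpha_++O(\alpha_+^2)$.

(2) We have found a zero $\eta_0$. For $z$ near $1$, let $Y_z$ be the real solution given by Lemma \ref{lem:S} for the data $(\eta_0,zn_\pm)$ and $(U_+,U_+')=(1,-\alpha_+)$. Its only growing term is a smooth multiple of $\E(\eta_0,z)\ee^{-\alpha_-\z}$ on $\z<0$. If $\partial_z\E(\eta_0,1)=0$, then both $Y=Y_z|_{z=1}$ and $\dot Y=\partial_zY_z|_{z=1}$ lie in $H^2(\R)$. Differentiating the weak equation and testing with $Y$ gives $2\int\rho Y^2=J_{\eta_0,1}(\dot Y,Y)=0$, which is impossible. Finally, $\eta_0\partial_\eta\E=-2\partial_z\E$ by homogeneity.
\end{proof}

\subsection{Traces on a curved junction}

In this subsection, $h$ is small and
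\begin{equation}\label{eq:y}
 y\in\dom P,\qquad(h^4P-1)y=hF,\qquad N=\norm y+\norm F .
\end{equation}
By \eqref{eq:reg}, $\norm y_4\le CN$. Constants are independent of $y$ and $h$, and $o(1)$ denotes a quantity independent of $y$ which tends to $0$ with $h$. On each piece we split $y=(w-u)/(2n)$, where
\begin{equation}\label{eq:uw}
 u=(h^2\Delta-n)y,\qquad w=(h^2\Delta+n)y,\qquad(h^2\Delta+n)u=(h^2\Delta-n)w=hn^2F .
\end{equation}

Fix $\Gamma=\Gamma_j$ and expand in the orthonormal basis $\ell^{-1/2}\ee^{\ii\eta s/h}$, $\eta\in(2\pi h/\ell)\Z$. Now $Y_l^\pm(\eta)$ denotes the coefficients of $(h\partial_r)^ly|_{r=0\pm}$, and $U_\pm,U_\pm',W_\pm,W_\pm'$ are defined by \eqref{eq:UW}. On $\Gamma_m$ only the sign $-$ occurs. With $\langle\eta\rangle=(1+\eta^2)^{1/2}$, \eqref{eq:reg} gives
\begin{equation}\label{eq:Tapriori}
 T^2:=\sum_\pm\sum_\eta\sum_{l=0}^3\langle\eta\rangle^{6-2l}|Y_l^\pm|^2\le Ch^{-1}N^2 .
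\end{equation}
We say that a sequence is $\OO(\delta)$ on a set of $\eta$ if its $\ell^2$ norm over this set is at most $C\delta N$.

In the scaled boundary operators, every curvature term carries a factor $h$. So \eqref{eq:Tapriori} has two consequences. First, \eqref{eq:T} holds at a junction up to an error $\langle\eta\rangle^{-1}\OO(h^{1/2})$ in $\mathsf m$ and an error $\OO(h^{1/2})$ in $\mathsf v$. Second,
\begin{equation}\label{eq:utrace}
 \widehat{u}\,|_{r=0\pm}=U_\pm+\langle\eta\rangle^{-1}\OO(h^{1/2}),\qquad\widehat{h\partial_ru}\,|_{r=0\pm}=U_\pm'+\OO(h^{1/2}).
\end{equation}

\begin{lmm}[Absence of growing terms]\label{lem:rel}
Let $h^{1/3}\le\delta\le R$. On the side $\pm$, uniformly in $\delta$,
\begin{align}
 W'\pm\beta W&=\OO(h^{1/2})&&\text{for all }\eta,\label{eq:R1}\\
 U'\pm\alpha U&=\OO(h^{1/2}\delta^{-3/2})&&\text{on }\{|\eta|\le R,\ \alpha^2\ge\delta^2\},\label{eq:R2}\\
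 |\eta|\big(Y_2\pm(\alpha+\beta)Y_1+\alpha\beta Y_0\big)&=\OO(h^{1/2})&&\text{on }\{|\eta|>R\}.\label{eq:R3}
\end{align}
\end{lmm}

\begin{proof}
We treat $r>0$; for the other side replace $r$ by $-r$. By \eqref{eq:Lap},
\[
 \big((h\partial_r)^2-\alpha^2\big)\big((h\partial_r)^2-\beta^2\big)\hat y(r,\eta)=(h+r)f(r,\eta),\qquad\sum_\eta\int_0^{r_0}|f|^2\dd r\le CN^2 .
\]
Let $e(\z)$ solve \eqref{eq:flat}, and let $\psi\in C_c^\infty(-r_0,r_0)$ equal $1$ near $0$. Multiply by $h^{-1}\psi(r)e(r/h)$ and integrate by parts. Up to sign, the boundary term is
\[
 Y_3e(0)-Y_2e'(0)+Y_1e''(0)-Y_0e'''(0)-2\eta^2\big(Y_1e(0)-Y_0e'(0)\big).
\]
For the three choices
\[
 e=\ee^{-\beta\z},\qquad e=\ee^{-\alpha\z},\qquad
 e=|\eta|\frac{\ee^{-\beta\z}-\ee^{-\alpha\z}}{\beta-\alpha}=-|\eta|\z\int_0^1\ee^{-(\vartheta\alpha+(1-\vartheta)\beta)\z}\dd\vartheta,
\]
it equals the left side of \eqref{eq:R1}, \eqref{eq:R2} and \eqref{eq:R3}, respectively. On the stated sets, the terms containing derivatives of $\psi$ are $\OO(h^k)$ for every $k$. The $L^2(0,\infty)$ norm of $h^{-1}(h+r)e(r/h)$ is at most $Ch^{1/2}$ in the first and third case, and at most $Ch^{1/2}\delta^{-3/2}$ in the second. The Cauchy-Schwarz inequality finishes the proof.
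\end{proof}

The bound \eqref{eq:R2} ceases to be small when $\alpha^2$ is of order $h^{2/3}$. In this range we use that waves which graze a convex curve from outside move away from it.

\begin{lmm}[Grazing frequencies]\label{lem:Airy}
At a junction, for each fixed $M>0$,
\[
 h^{2/3}\sum_{|\alpha_+^2|\le Mh^{2/3}}|U_+|^2\le o(1)N^2 .
\]
\end{lmm}

\begin{proof}
Write $\eps=h^{1/3}$ and $n=n_+$. Choose $\chi\in C_c^\infty(-M-1,M+1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-M,M]$. Put
\[
 \Pi=\chi\big(\eps^{-2}((hD_s)^2-n)\big),\qquad g(x)=\eps\,\Pi u(\cdot,\eps^2x)\in L^2(\Gamma).
\]
As a function of the integer Fourier index, the symbol of $\Pi$ has Lipschitz constant $O(\eps)$. Since $\kappa$ is smooth, Schur's test gives $\norm{[\Pi,\kappa]}=O(\eps)$.

Fix a large $L$. In this proof, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Gamma)$. For small $h$ we have $\int_0^{L+1}|g|^2\dd x\le CN^2$, with $C$ independent of $L$. Insert $r=\eps^2x$ into \eqref{eq:Lap} and \eqref{eq:uw}, divide by $\eps^2$ and apply $\eps\Pi$. This yields
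\begin{equation}\label{eq:Airy}
 g''+A(x)g=f,\qquad A(x)=2n\kappa x+B,\qquad\int_0^{L+1}|f|^2\dd x\le C_{L,M}\,\eps^2N^2 .
\end{equation}
Here $B$ is the Fourier multiplier which equals $\eps^{-2}(n-\eta^2)$ on the support of the symbol of $\Pi$ and vanishes elsewhere. It is self-adjoint, with norm at most $M+1$. By \eqref{eq:Airy} and interpolation, $\int_0^{L+1}|g'|^2\le C_{L,M}N^2$.

As $\kappa>0$, there is $x_0=x_0(M)\ge1$ with $A(x)\ge1$ for $x\ge x_0$. The function $e=|g'|^2+\langle Ag,g\rangle$ satisfies $e'\ge2\Re\langle f,g'\rangle$. Hence
\[
 e(x)\ge e(x_0)-C_{L,M}\,\eps N^2,\qquad x_0\le x\le L .
\]
Take $0\le\vartheta\in C_c^\infty(0,L+1)$ with $\vartheta=1/x$ on $[x_0,L]$, such that $(1+x)\vartheta$ and $\vartheta''$ are bounded independently of $L$. Testing \eqref{eq:Airy} with $\vartheta g$ gives
\[
 \int\vartheta|g'|^2=\int\tfrac12\vartheta''|g|^2+\vartheta\langle Ag,g\rangle-\vartheta\Re\langle f,g\rangle\le(C_M+C_{L,M}\eps)N^2 .
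\]
A bound of the same form follows for $\int_{x_0}^Le(x)x^{-1}\dd x$, and therefore for $e(x_0)\log(L/x_0)$. By Gronwall's inequality on $[0,x_0]$,
\[
 |g(0)|^2\le\Big(\frac{C_M}{\log(L/x_0)}+C_{L,M}\eps\Big)N^2 .
\]
Since $L$ is arbitrary, $|g(0)|^2\le o(1)N^2$. Now use \eqref{eq:utrace}.
\end{proof}

The junction terms of the multiplier identity will be $Q^\pm$ below. We compare them with a weighted trace norm $E$:
\[
 Q^\pm=\sum_\eta\big(|U_\pm'|^2-\alpha_\pm^2|U_\pm|^2\big),\qquad
 E^2=\sum_\eta\big(|U_+'|^2+(|\alpha_+^2|+h^{2/3})|U_+|^2\big).
\]
The following estimate does for plates what \eqref{M} does for beams.

\begin{prpstn}[Crossing a junction]\label{prop:cross}
At a junction where \eqref{S} holds,
\begin{equation}\label{eq:cross}
 T\le C\big(h^{-1/3}E+h^{1/2}N\big),\qquad Q^-\le CE^2+o(1)N^2,\qquad E^2\le2Q^++o(1)N^2 .
\end{equation}
At the outer edge, $T\le C\big(\norm y_{L^2(\Gamma_m)}+h^{1/2}N\big)$.
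\end{prpstn}

\begin{proof}
\emph{Step 1: $|\eta|>R$.} Regard the approximate conditions \eqref{eq:T}, together with \eqref{eq:R1} and \eqref{eq:R3}, as eight equations for the unknowns $|\eta|^{3-l}Y_l^\pm$, with right sides $\OO(h^{1/2})$. Their matrix depends continuously on $z=\eta^{-2}\in[0,R^{-2}]$. Its kernel consists of the data of decaying solutions of the rescaled problem, so it is trivial by Lemma \ref{lem:Stoneley}. The inverse is thus uniformly bounded. Hence these frequencies contribute $O(hN^2)$ to $T^2$, $E^2$ and $Q^\pm$. In Steps 2--4 we assume $|\eta|\le R$.

\emph{Step 2: the bound for $T$.} By Lemma \ref{lem:S} and \eqref{eq:R1},
\begin{equation}\label{eq:transfer}
 |Y^\pm|\le C(|U_+|+|U_+'|)+\OO(h^{1/2}),\qquad\binom{U_-}{U_-'}=S(\eta)\binom{U_+}{U_+'}+\OO(h^{1/2}).
\end{equation}
This proves the first inequality in \eqref{eq:cross}.

\emph{Step 3: the bound for $Q^-$.} Let $n_-<n_+$. By \eqref{eq:transfer}, the frequencies with $|\alpha_+^2|\ge(n_+-n_-)/2$ contribute at most $C(E^2+hN^2)$. At the others, $\alpha_-^2\ge(n_+-n_-)/2$, so $U_-'=\alpha_-U_-+\OO(h^{1/2})$ by \eqref{eq:R2}. They contribute at most $C(h^{1/2}NT+hN^2)\le C(E^2+h^{1/3}N^2)$.

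Let $n_-=n_+$. Then $\alpha_-^2=\alpha_+^2$, and $|S_{21}|\le C|\alpha_+^2|$ by Lemma \ref{lem:Stoneley}. So \eqref{eq:transfer} gives $|Q^-|\le C(E^2+hN^2)$ directly.

\emph{Step 4: the bound for $E$.} We have
\[
 E^2-Q^+=\sum_\eta\big(h^{2/3}+2\max(\alpha_+^2,0)\big)|U_+|^2 .
\]
Fix $M\ge2$. The terms with $\alpha_+^2<-Mh^{2/3}$ sum to at most $E^2/2$. By Lemma \ref{lem:Airy}, those with $|\alpha_+^2|\le Mh^{2/3}$ sum to at most $o(1)N^2$. On the remaining set, $\alpha_-\ge\alpha_+\ge M^{1/2}h^{1/3}$, and \eqref{eq:R2} gives $U_\pm'\pm\alpha_\pm U_\pm=\OO(M^{-3/4})$. Inserting this into \eqref{eq:transfer}, we obtain
\[
 \E(\eta)U_+=\OO(M^{-3/4}+h^{1/2}).
\]
By Lemma \ref{lem:Stoneley} the same holds for $\alpha_+U_+$. So these terms sum to at most $C(M^{-3/2}+h)N^2$, with $C$ independent of $M$. Let first $h\to0$ and then $M\to\infty$.

\emph{Step 5: the outer edge.} Here $Y_1=0$ and $Y_3=\OO(h^{1/2})$. Thus \eqref{eq:R1} gives $\beta(Y_2-\alpha^2Y_0)=\OO(h^{1/2})$, which suffices for $|\eta|\le R$. For $|\eta|>R$, \eqref{eq:R3} adds $|\eta|(Y_2+\alpha\beta Y_0)=\OO(h^{1/2})$. Then both $|\eta|^3Y_0$ and $|\eta|Y_2$ are $\OO(h^{1/2})$.
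\end{proof}

\subsection{Exponential decay}

To obtain exactly the forms $Q^\pm$, we need multipliers which are normal and of constant length on the junctions.

\begin{lmm}[Multipliers]\label{lem:X}
On the closed region between two disjoint nested smooth closed curves of positive curvature, there is a smooth gradient field $X$ with positive definite derivative which equals a positive constant times $\mathbf n$ on each of the two curves.
\end{lmm}

\begin{proof}
Let $p_0<p_1$ be the support functions of the curves, as functions of the normal angle. Let $\vartheta:[0,1]\to[0,1]$ be smooth and non-decreasing, equal to $0$ near $0$ and to $1$ near $1$. For small $\delta>0$, the functions
\[
 p_\theta=p_0+\delta\theta+\vartheta(\theta)(p_1-p_0-\delta),\qquad0\le\theta\le1,
\]
satisfy $p_\theta+p_\theta''>0$ and $\partial_\theta p_\theta>0$. So they are the support functions of a smooth foliation of the region by curves of positive curvature. As a function on the region, $\theta$ has $|\nabla\theta|=1/\partial_\theta p_\theta$, which equals $1/\delta$ on both boundary curves. Its Hessian is positive in the direction tangent to the leaves. Take $X=\nabla\ee^{\Lambda\theta}$ with $\Lambda$ large.
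\end{proof}

\begin{prpstn}[High frequencies]\label{prop:high}
Let \eqref{S} hold at every junction. For small $h$, \eqref{eq:y} implies
\[
 \norm y\le C\big(\norm F+\norm y_{L^2(\Gamma_m)}\big).
\]
\end{prpstn}

\begin{proof}
A junction between equal materials satisfies \eqref{S}. By inserting a small circle we may therefore assume that $m\ge2$ and that $\Omega_1$ is a disc, with centre $0$ say. On $\Omega_1$ let $X(x)=x$. For $1<j<m$ take $X$ on $\Omega_j$ from Lemma \ref{lem:X}. On $\Omega_m$ use the field which that lemma provides between $\Gamma_{m-1}$ and a large circle. We attach the index $j$ to quantities on $\Gamma_j$, and put
\[
 \mathcal R=\norm FN+hN^2+h^{1/2}N\sum_jT_j .
\]
By \eqref{eq:Tapriori}, $hT_j^2\le C\mathcal R$. Test the equations in \eqref{eq:uw} with $w$ and with $\vartheta u$, where $\vartheta$ is a fixed smooth real function. This gives
\begin{equation}\label{eq:equi}
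 \int_{\Omega_j}|w|^2=O(\mathcal R),\qquad\int_{\Omega_j}\vartheta\big(|h\nabla u|^2-n|u|^2\big)=O(\mathcal R).
\end{equation}
Next, integrate over $\Omega_j$ Rellich's identity
\begin{align*}
 2\Re\big((h^2\Delta+n)u\;X\cdot\nabla\bar u\big)
 &=\operatorname{div}\Big(2h^2\Re(\nabla u\;X\cdot\nabla\bar u)-X\big(|h\nabla u|^2-n|u|^2\big)\Big)\\
 &\quad-2\,\nabla X(h\nabla u,h\nabla\bar u)+\operatorname{div}X\,\big(|h\nabla u|^2-n|u|^2\big).
\end{align*}
The left side and the last term contribute $O(\mathcal R)$. On a curve where $X=b\mathbf n$, the flux in the direction $\mathbf n$ is
\[
 b\int\big(|h\partial_ru|^2-|h\partial_su|^2+n|u|^2\big)\dd s=b\,Q^\pm+O(\mathcal R),
\]
by \eqref{eq:utrace}. Use $\nabla X>0$, \eqref{eq:equi} with $\vartheta=1$, and $2ny=w-u$. We obtain positive constants $c$, $b_j$, $b_j'$ with
\[
 c\norm y^2_{L^2(\Omega_j)}+b_j'Q^+_{j-1}\le b_jQ_j^-+C\mathcal R .
\]
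Here $Q_0^+=0$, and for $j=m$ the term $b_jQ_j^-$ is to be replaced by $CT_m^2$.

Put $E_0=0$ and $E_m=T_m$. Proposition \ref{prop:cross} turns the last inequality into
\[
 \norm y^2_{L^2(\Omega_j)}+E_{j-1}^2\le CE_j^2+C\norm FN+o(1)\Big(N^2+\sum_iE_i^2\Big),\qquad j=1,\dots,m .
\]
By descending induction on $j$ and the bound for $T_m$,
\[
 \norm y^2+\sum_iE_i^2\le C\norm y^2_{L^2(\Gamma_m)}+C\norm FN+o(1)\Big(N^2+\sum_iE_i^2\Big).
\]
As $N=\norm y+\norm F$, the assertion follows by absorption.
\end{proof}

We now return from the sliding edge to an edge with arbitrary square integrable loads.

\begin{prpstn}[All frequencies]\label{prop:all}
Let \eqref{S} hold at every junction. Let $\lambda\in\R$, $\omega,v\in H^2(\Omega)$, $g\in L^2(\Omega)$ and $G\in L^2(\Gamma_m)^2$ satisfy
\begin{equation}\label{eq:res}
 \ii\lambda(v,\phi)+a(\omega,\phi)=(g,\phi)+\int_{\Gamma_m}G\cdot\tr\bar\phi,\qquad\phi\in H^2(\Omega).
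\end{equation}
Put $f=\ii\lambda\omega-v$ and $\Sigma=|f|_a+\norm g+\norm G_{L^2}+\norm{\tr v}_{L^2}$. Then $|\omega|_a+\norm v\le C\Sigma$, with $C$ independent of $\lambda$.
\end{prpstn}

\begin{proof}
First let $|\lambda|=h^{-2}$ be large. The inner product $\langle y,\phi\rangle_h=h^4a(y,\phi)+(y,\phi)$ defines a norm which is uniformly equivalent to $\norm\cdot_2$. Multiply \eqref{eq:res} by $\ii\lambda h^4$. By \eqref{eq:reg},
\[
 |\langle v,\phi\rangle_h-2(v,\phi)|\le Ch^{3/2}\Sigma\norm\phi_2,\qquad\phi\in H^2_{\rm sl}.
\]
Let $p\in H^2_{\rm sl}$ represent the functional on the left with respect to $\langle\cdot,\cdot\rangle_h$, so that $\norm p_2\le Ch^{3/2}\Sigma$. Let $q$ be the $\langle\cdot,\cdot\rangle_h$-orthogonal projection of $v$ onto the complement of $H^2_{\rm sl}$. Then $y=v-p-q$ lies in $H^2_{\rm sl}$ and satisfies $\langle y,\phi\rangle_h=2(v,\phi)$ on this space. In other words,
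\[
 y\in\dom P,\qquad(h^4P-1)y=2(p+q).
\]
To estimate $q$, let $\psi=(h^4P+1)^{-1}q$. Then $\norm\psi_4\le C\norm q$ and $\langle\psi,q\rangle_h=0$. Since $\partial_rq=\partial_rv$ on $\Gamma_m$, \eqref{eq:Green} and \eqref{eq:reg} give
\[
 \norm q^2=-h^4\int_{\Gamma_m}\Mo\psi\,\partial_r\bar v\le Ch^{3/2}\norm q\,\Sigma .
\]
Also $\norm q_2\le C\norm v_2\le C\Sigma'$, where $\Sigma'=|\omega|_a+\norm v+\Sigma$. By \eqref{eq:reg}, $\norm{p+q}^2_{L^2(\Gamma_m)}\le C\Sigma\Sigma'$. Proposition \ref{prop:high} now yields $\norm v^2\le C\Sigma\Sigma'$. The choice $\phi=v$ in \eqref{eq:res} gives $|\lambda|\,\big||\omega|_a^2-\norm v^2\big|\le C\Sigma\Sigma'$. Together these prove the assertion for large $|\lambda|$.

Suppose that it fails on a bounded set of $\lambda$. Then there is a sequence with $\lambda_i\to\lambda$, $|\omega_i|_a+\norm{v_i}=1$ and $\Sigma_i\to0$. We may take $\omega_i$ orthogonal to the affine functions. A subsequence of $(\omega_i,v_i)$ converges weakly in $H^2\times H^2$ to some $(\omega,v)$. Testing \eqref{eq:res} with $\omega_i-\omega$ shows that $|\omega_i-\omega|_a\to0$. Hence $|\omega|_a+\norm v=1$. In the limit,
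\[
 \tr v=0,\qquad a(\omega,\phi)=-\ii\lambda(v,\phi),\qquad a(v,\phi)=\lambda^2(v,\phi)\qquad(\phi\in H^2(\Omega)).
\]
So $v\in\dom P$, and all four Cauchy data of $v$ vanish on $\Gamma_m$. The extension of $v|_{\Omega_m}$ by zero across $\Gamma_m$ solves an elliptic equation with constant coefficients. It is therefore analytic, and $v=0$ on $\Omega_m$. By \eqref{eq:junction}, the argument can be repeated on $\Omega_{m-1},\dots,\Omega_1$. Thus $v=0$ and $|\omega|_a=0$, a contradiction.
\end{proof}

Since the feedback may be nonlinear, we pass to the time domain by Plancherel's theorem, in the manner of \cite{BZ}.

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Let $(\omega,v)$ be a strong solution, with $\omega$ represented so that $\omega_t=v$. For $t_1>1$, let $\chi$ be the continuous function which equals $1$ on $[1,t_1]$, vanishes outside $[0,t_1+1]$ and is affine on the two remaining intervals. The Fourier transforms in time of $\chi\omega$ and $\chi v$ satisfy \eqref{eq:res}, where $f$, $g$ and $G$ are the transforms of $\chi'\omega$, $\chi'v$ and $-\chi K(\tr v)$. Square the estimate of Proposition \ref{prop:all} and integrate over $\lambda$. By Assumption \ref{ass:K} and \eqref{eq:diss},
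\[
 (t_1-1)H(t_1)\le\int\chi^2H\dd t\le C\int|\chi'|^2H\dd t+C\int_0^\infty\norm{\tr v}^2_{L^2}\dd t\le C'H(0).
\]
The constant $C'$ depends neither on $t_1$ nor on the solution. For $t_1=1+2C'$ we get $H(t_1)\le H(0)/2$. This extends to all data by density, and iteration gives the theorem.
\end{proof}

\subsection{Trapping}

If \eqref{S} fails, there are waves which run along the junction and lose almost no energy. The construction below uses classical boundary layer expansions \cite{BB}. Related constructions for transparent obstacles and for Rayleigh waves are found in \cite{PV} and \cite{SV}.

\begin{prpstn}[Quasimodes]\label{prop:quasi}
Let \eqref{S} fail at the junction $\Gamma$, and let $k\in\N$. There are $\lambda_i\to\infty$ and real non-zero $y_i\in\dom P$, supported in any prescribed neighbourhood of $\Gamma$, with $\norm{(P-\lambda_i^2)y_i}\le\lambda_i^{-k}\norm{y_i}$.
\end{prpstn}

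\begin{proof}
If $n_-\le n_+$, take $\eta_0$ from Lemma \ref{lem:Stoneley}(2). If $n_->n_+$, take $\eta_0=\sqrt{n_-}$. In both cases $\alpha_+>0$ at $\eta_0$. Let $h=\eps^3$ tend to $0$ through values with $\eta_0\ell/h\in2\pi\N$. We first solve $h^4Py=z^2y$ in formal power series, with
\[
 z=1+\sum_{l\ge2}z_l\eps^l,\qquad y=\frac{w_\pm-u_\pm}{2zn_\pm},\qquad(h^2\Delta+zn_\pm)u_\pm=0=(h^2\Delta-zn_\pm)w_\pm .
\]
All four functions contain the factor $\exp(\ii\eta_0s/h+\ii\theta(s)/\eps)$, where $\theta$ is real and $\ell$-periodic. We divide by this factor, which replaces $hD_s$ by $\eta_0+\eps^2\theta'+\eps^3D_s$.

We shall use the following elementary fact. Let $c,c'\ne0$ be constants and let $p\in C^\infty(\Gamma)$. Choose $\xi\in\C$ such that $c'\xi+p$ has mean zero. Then $\mathcal D=cD_s+c'\xi+p$ annihilates a periodic function $a_0$ without zeros. Moreover,
\begin{equation}\label{eq:periodic}
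 \text{for each }f\in C^\infty(\Gamma)\text{ there are }\xi'\in\C\text{ and }b\in C^\infty(\Gamma)\text{ with }\ \mathcal Db+c'\xi'a_0=f .
\end{equation}
Indeed, this equation reads $cD_s(b/a_0)=f/a_0-c'\xi'$.

\emph{Step 1: elimination of $u_+$, $w_+$ and $w_-$.} Call a series $\sum_l\eps^lB_l$ of matrix differential operators on $\Gamma$ \emph{admissible} if $B_0$ is a constant matrix, $B_1=0$, $B_2$ is a multiplication operator, and $B_l$ involves no $z_i$ with $i>l$. Sums and products of admissible series are admissible. So is the inverse, if $B_0$ is invertible.

In the variable $\z=r/h$, the operator acting on each of $u_+,w_+,w_-$ has the form $\partial_\z^2-\gamma^2+O(\eps^2)$, with $\gamma=\alpha_+,\beta_+,\beta_-$, respectively. The higher terms have coefficients which are polynomials in $\z$. Consider, on the relevant half-line, the functions $\ee^{-\gamma|\z|}$ times a polynomial in $\z$ with coefficients in $C^\infty(\Gamma)$. The operator $\partial_\z^2-\gamma^2$ maps those which vanish at $\z=0$ bijectively onto all of them. So every formal series of boundary values determines a unique formal solution of this type. Its derivative $h\partial_r$ at $r=0$ results from the boundary value by an admissible series with leading term $\mp\gamma$.

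Higher normal derivatives can be expressed through the differential equations. Hence \eqref{eq:junction} becomes an admissible system of four equations for the six traces $u_\pm$, $h\partial_ru_\pm$, $w_\pm$. Its leading term is the system \eqref{eq:T}, \eqref{eq:W} at $\eta_0$. By Lemma \ref{lem:S}, we can solve it for the other traces in terms of $u_+$ and $h\partial_ru_+$, and thus in terms of $g=u_+|_{r=0}$. What remains is to find $g$ and a solution $u_-$ with
\begin{equation}\label{eq:eff}
 u_-|_{r=0}=\BB g,\qquad h\partial_ru_-|_{r=0}=\BB'g .
\end{equation}
Here $\BB$ and $\BB'$ are admissible scalar series, and their leading terms satisfy $(\BB_0,\BB_0')^\top=S(\eta_0)(1,-\alpha_+)^\top\ne0$.

\emph{Step 2: Stoneley waves, $n_-\le n_+$.} Take $\theta=0$ and use only integer powers of $h$, so that $z=1+\sum_{l\ge1}\xi_lh^l$. As $\alpha_->0$, we can treat $u_-$ like the other three functions. Then \eqref{eq:eff} becomes a scalar equation $\sum_lh^l\E_l\,g=0$. Without the curvature terms, this series would be the Taylor expansion of $\E(\eta_0+hD_s,z)$. Each curvature term carries a factor $h$, and so does each derivative $D_s$. Therefore $\E_0=0$ and
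\[
 \E_1=(\partial_\eta\E)D_s+(\partial_z\E)\xi_1+p(s),\qquad\E_l=(\partial_z\E)\xi_l+\E_l'\quad(l\ge2),
\]
where $p$ is smooth and $\E_l'$ involves only $\xi_1,\dots,\xi_{l-1}$. Both derivatives of $\E$ are non-zero by Lemma \ref{lem:Stoneley}. Choose $\xi_1$ and $a_0$ as above, with $\mathcal D=\E_1$, and put $g=\sum_lh^la_l$. For $l\ge2$, the equation of order $h^l$ has the form \eqref{eq:periodic}, and we solve it for $a_{l-1}$ and $\xi_l$.

\emph{Step 3: whispering gallery waves, $n_->n_+$.} Write $n=n_-=\eta_0^2$, $r=-\eps^2x$ and $u_-=\sum_l\eps^lA_l(s,x)$, with $A_l$ smooth and of Schwartz class in $x\ge0$. By \eqref{eq:Lap}, $\eps^{-2}(h^2\Delta+zn)=\sum_l\eps^lL_l$, where
\[
 L_0=\partial_x^2-2n\kappa x+nz_2-2\eta_0\theta',\qquad L_1=nz_3-2\eta_0D_s,\qquad L_l=nz_{l+2}+L_l'\quad(l\ge2).
\]
The $L_l'$ have coefficients polynomial in $x$ and do not involve $z_3,z_4,\dots$.

Note that $h\partial_r=-\eps\partial_x$. If $\BB_0'\ne0$, we eliminate $g$ from \eqref{eq:eff} by inverting $\BB'$, and put $\mathfrak bA=A|_{x=0}$ and $\mathfrak b'A=\partial_xA|_{x=0}$. If $\BB_0'=0$, then $\BB'=O(\eps^2)$. In that case we invert $\BB$ and exchange the definitions of $\mathfrak b$ and $\mathfrak b'$. Either way, the boundary condition takes the form
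\[
 \mathfrak bu_-=\sum_{l\ge1}\eps^lC_l\,\mathfrak b'u_-,
\]
where $C_1$ is a multiplication operator and $C_l$ involves no $z_i$ with $i>l+1$.

Let $e_0$ be the lowest eigenvalue of $-\partial_x^2+x$ on $(0,\infty)$ with the boundary condition $\mathfrak bA=0$. Choose $z_2\in\R$ and a periodic $\theta$ with
\[
 nz_2-2\eta_0\theta'=e_0(2n\kappa)^{2/3}.
\]
Since $\kappa>0$, the kernel of $L_0$ under this boundary condition is spanned, for each $s$, by a real $L^2$-normalised Airy function $\Psi(s,\cdot)$, which is smooth in $s$. By the Fredholm alternative, the problem $L_0A=f$, $\mathfrak bA=b$ is solvable in our class if and only if $\int_0^\infty f\Psi\dd x=\pm b\,\mathfrak b'\Psi$ for all $s$. The sign is $+$ in the Dirichlet case and $-$ in the Neumann case.

Write $A_l=a_l(s)\Psi+A_l^\perp$, with $A_l^\perp$ orthogonal to $\Psi$ for each $s$, and $A_0^\perp=0$. At order $\eps$, the solvability condition is
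\[
 \mathcal Da_0=0,\qquad\mathcal D=-2\eta_0D_s+nz_3\pm C_1(\mathfrak b'\Psi)^2 .
\]
We choose $z_3$ and $a_0$ as above, and this determines $A_1^\perp$. At order $\eps^l$ with $l\ge2$, the condition is $\mathcal Da_{l-1}+nz_{l+2}a_0=f_l$. Here $f_l$ depends only on $A_0,\dots,A_{l-2}$, $A_{l-1}^\perp$ and $z_2,\dots,z_{l+1}$. So \eqref{eq:periodic} provides $a_{l-1}$ and $z_{l+2}$, and then $A_l^\perp$ is determined.

\emph{Step 4: truncation.} Let $k'$ be large. Truncate all series at a sufficiently high order and multiply by a cutoff $\psi(r)$ which equals $1$ near $0$. The profiles decay rapidly. So the resulting function $y$ satisfies $(h^4\Delta^2-z^2n^2)y=O(h^{k'})$ in $L^2$ on both sides, and its four jumps in \eqref{eq:junction} are $O(h^{k'})$ in $C^8(\Gamma)$. These four quantities form a triangular system in the normal derivatives. We can thus remove the jumps by adding, on one side, a function $\psi(r)\sum_{l\le3}r^ld_l(s)$ with $d_l=O(h^{k'})$ in $C^4(\Gamma)$. Now $y\in\dom P$ and $\norm{(h^4P-z^2)y}=O(h^{k'})$.

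In Step 2, the leading term of $y$ is $a_0(s)$ times a Stoneley profile in $r/h$. In Step 3, $u_-$ has norm of exact order $h^{1/3}$, and the other components are $O(h^{1/2})$. In both cases $\norm y\ge ch^{1/2}$. As $P$ is symmetric, $\Im z^2=O(h^{k'-1/2})$. Put $\lambda=h^{-2}(\Re z^2)^{1/2}$. If $k'$ is large enough, the real or the imaginary part of $y$ has the required property for small $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unstable}]
Take $\lambda=\lambda_i$ and $y=y_i$ from Proposition \ref{prop:quasi}, with $y=0$ near $\Gamma_m$ and $\norm y^2=2$. Then $|y|_a^2=2\lambda^2+O(1)$. Since $K(0)=0$, the curve
\[
 \tilde x(t)=\big(\lambda^{-1}\sin(\lambda t)\,y,\ \cos(\lambda t)\,y\big)
\]
lies in $\dom\A$, and $\norm{\tilde x'-\A\tilde x}_{\mathcal X}\le\sqrt2\,\lambda^{-k-1}$. Its energy is $1+O(\lambda^{-2})$, uniformly in $t$. Let $x$ be the trajectory which starts at $x_i=(0,y)$. Then $\norm{\A x_i}_{\mathcal X}=|y|_a\le2\lambda$ for large $i$. Dissipativity of $\A$ gives $\norm{x(t)-\tilde x(t)}_{\mathcal X}\le\sqrt2\,t\lambda^{-k-1}$. Hence $H(t)\ge\frac12$ for $t\le\lambda^k$ and large $i$. For the last assertion, choose $k>2/\delta$.
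\end{proof}

\subsection{The condition in terms of the materials}

Consider a plate made of one material, with Poisson ratio $\nu\in(-1,\frac12]$ and thickness $d_j$ on $\Omega_j$. Then $\rho_j$ is proportional to $d_j$, and $D_j$ is proportional to $d_j^3$. So \eqref{M} fails at every step of the thickness, whichever its direction.

\begin{crllr}[Plates of stepped thickness]
Under Assumptions \ref{ass:G} and \ref{ass:K}, such a plate is uniformly exponentially stable if and only if $d_1\ge d_2\ge\dots\ge d_m$.
\end{crllr}

\begin{proof}
The first inequality in \eqref{S} means $q=d_+/d_-\le1$. In that case $\tau^2=1-q^2$ and $0\le1-D_+/D_-=1-q^3\le\frac32\tau^2$. Hence
\begin{equation}\label{eq:easy}
 |\tau+\nu(1-D_+/D_-)|\le\tau(1+\tau).
\end{equation}
Since $\tau(1+\tau)\le2$, this implies the second inequality in \eqref{S}.
\end{proof}

\begin{rmrk}[Comparison with other jump conditions]\normalfont\
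\begin{enumerate}
\item If $\nu_-=\nu_+$, then \eqref{M} implies \eqref{S}. Indeed, \eqref{M} gives $0\le1-D_+/D_-\le\tau^2$, and \eqref{eq:easy} follows. By the corollary, the converse is false.
\item In general, \eqref{M} is not sufficient, even with strict inequalities. If $\nu_-\ne\nu_+$ and $(\rho_+,D_+)$ is close to $(\rho_-,D_-)$, then $\tau$ is small and \eqref{S} fails.
\item No ratio of the speeds is sufficient by itself. Fix $\tau\in[0,1)$, $\nu_-$ and $\nu_+\ne0$. Then \eqref{S} fails for large $D_+/D_-$. In this limit the outer piece has an almost free inner edge, and the trapped wave is Konenkov's.
\end{enumerate}
\end{rmrk}

\section{Conclusion}\label{sec:concl}

For piecewise homogeneous Kirchhoff plates with nested junctions of positive curvature, damped by force and moment feedback along the whole outer edge, we have determined all material parameters for which the energy decays uniformly exponentially. Within this class the answer depends neither on the shapes and sizes of the pieces nor on the feedback, and it can be checked one junction at a time. Either the decay is exponential, or there is no polynomial rate.

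We have not treated non-convex junctions or coefficients which vary within a piece. In the latter case \eqref{S} may hold on only part of a junction. A guided wave may then be able to leave the junction, so we do not expect a pointwise criterion in general.

\end{document}
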